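# A short route to the complexity of lifted query answering in Gaussian Bayesian networks

Claude

*Autonomous unpublished manuscript*

**Keywords:** Lifting, Gaussian Bayesian networks, Exact inference, Analysis of variance

## Abstract

Hartwig, Möller and Braun bound the cost of answering a liftable conditional query from the lifted joint distribution of a Gaussian Bayesian network. Their argument needs rules for multiplying and inverting Kronecker-structured blocks and a recursive block inversion. We replace these by one classical identity, the splitting of a vector into its average and a remainder. This gives a simpler algorithm with the same input and output, and a short, self-contained count of its arithmetic operations. The published bound is false as printed, which we show by two counterexamples. We prove it for all liftable queries with two added terms, each of which accounts for work that the original procedure also performs. On every class of liftable queries on which the original procedure meets the printed bound, so does the simpler algorithm.

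## 1. Introduction

A Gaussian Bayesian network (GBN) describes continuous random variables (randvars) through linear dependencies and Gaussian noise. When many individuals behave alike, their randvars can be collected into parameterized randvars (PRVs), indexed by logical variables (logvars). Lifted inference computes with PRVs so that the expensive steps do not depend on the number of individuals.

The main theorem of Hartwig, Möller and Braun [1, Theorem 1] states that their procedure answers a liftable query in time $O(\Phi)$, where

$$\Phi=M_E^2M_Q2^{2S}+M_EM_Q^22^{2S}+M_E2^{3S}+G_QN_E. \tag{1}$$

Here $M_E$ and $M_Q$ count the evidence and query PRVs, $S$ bounds the number of logvars per PRV, $N_E$ counts the observed randvars, and $G_Q$ counts the assignments to the logvars shared by query and evidence.

This statement needs a correction, so it cannot be proved word for word. This article contributes the following:

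1. We give a short proof that every liftable query can be answered from the lifted joint distribution with $O(\Phi+M_E^32^S+M_EM_QG_Q)$ arithmetic operations (Theorem 1). The term $M_E2^{3S}$ of $\Phi$ is not needed.
2. We show that nothing true in the published bound is lost. Our algorithm takes $O(\Phi)$ operations on every class of liftable queries on which the original procedure does (Theorem 2(a)).
3. We show that the original procedure exceeds $O(\Phi)$ on one family of queries, and that every algorithm listing the grouped conditional means exceeds it on another (Theorem 2(b), (c)).

The simplification comes from a change of basis. In place of the identity matrix $\mathbf I$ and the all-ones matrix $\mathbf J$, we use $\mathbf J/n$ and $\mathbf I-\mathbf J/n$. These are projections with product zero, so a query separates into ordinary Gaussian conditioning problems with one variable per PRV. No lifted multiplication rule, lifted inversion formula or block recursion is required, and we use no lemma from [1].

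Section 2 fixes notation, Section 3 discusses earlier work, and Section 4 sets up an example. Sections 5 and 6 derive the algorithm, Section 7 analyzes its cost, and Section 8 concludes.

## 2. Fundamental concepts and notation

### 2.1. Parameterized Gaussian Bayesian networks

Each logvar $\ell$ has a finite domain of constants. If $x$ assigns constants to logvars, $x_A$ denotes its restriction to the set $A$. We write $K[s,t]$ for a matrix entry and $K[\mathcal S,\mathcal T]$ for a submatrix.

**Definition 1** *(Parameterized GBN).* A *PRV* $Y_s$ has a set $L_s$ of at most $S$ logvars and represents one randvar $Y_s(x)$ for each assignment $x$ to $L_s$. A *parameterized GBN* is a directed acyclic graph on PRVs with means $\eta_t$, variances $\lambda_t$ and edge weights $\zeta_{st}$. Its distribution is given by

$$Y_t(y)=\eta_t+\sum_{s\to t}\zeta_{st}\sum_{x:\;x_{L_s\cap L_t}=y_{L_s\cap L_t}}\bigl(Y_s(x)-\eta_s\bigr)+\varepsilon_t(y),$$

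where the $\varepsilon_t(y)\sim\mathcal N(0,\lambda_t)$ are independent.

**Lemma 1.** *There are numbers $\rho_A[s,t]$ such that*

$$\operatorname{Cov}\bigl(Y_s(x),Y_t(y)\bigr)=\sum_{A\subseteq L_s\cap L_t}\rho_A[s,t]\;\mathbb 1[x_A=y_A]. \tag{2}$$

**Proof.** Permuting the constants of any one logvar preserves the distribution. For fixed $s,t$, the covariance is therefore a function $c(B)$ of the set $B\subseteq L_s\cap L_t$ on which $x$ and $y$ agree. Put $c(B)=0$ if $B$ cannot occur, and solve $c(B)=\sum_{A\subseteq B}\rho_A[s,t]$ in order of increasing $|B|$. □

We set $\rho_A[s,t]=0$ for $A\not\subseteq L_s\cap L_t$. The numbers $\eta$ and $\rho$ form the *lifted joint distribution*. This is the representation stored in [1, Eq. (47)], with $A$ marking the Kronecker factors equal to $\mathbf I$. As there, it is computed beforehand and is an input to query answering.

### 2.2. Liftable queries

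**Definition 2** *(Liftable query).* A conditional query $P(\boldsymbol Q\mid\boldsymbol E=\boldsymbol e)$ is *liftable* if there are disjoint nonempty sets $\mathcal Q,\mathcal E$ of PRVs, and a nonempty set $C_\ell$ of constants for each of their logvars, such that $\boldsymbol Q$ and $\boldsymbol E$ consist of all randvars of $\mathcal Q$ and $\mathcal E$, respectively, with constants in the sets $C_\ell$.

This is [1, Definition 14], read with its accompanying text. As in [1], the covariance matrix $\Sigma_{\boldsymbol{EE}}$ of the evidence is assumed invertible.

Put $n_\ell=|C_\ell|$ and $n_A=\prod_{\ell\in A}n_\ell$. Let $L_O$ be the set of logvars occurring in both $\mathcal E$ and $\mathcal Q$. Then

$$M_E=|\mathcal E|,\qquad M_Q=|\mathcal Q|,\qquad N_E=\sum_{s\in\mathcal E}n_{L_s},\qquad G_Q=n_{L_O}.$$

Using whole domains in $G_Q$, as [1, Section 8] does, can only enlarge it. A *group* of $t\in\mathcal Q$ is an assignment to $L_t\cap L_O$ with constants from the sets $C_\ell$. Thus $t$ has $g_t=n_{L_t\cap L_O}\le G_Q$ groups.

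**Definition 3** *(Lifted answer).* The *lifted answer* consists of coefficients $\rho^*$ representing the conditional covariance in the form (2), together with the conditional mean for every group of every query PRV.

Cost means the number of arithmetic operations on real numbers. Index manipulation is not counted.

## 3. Related work

GBNs go back to Shachter and Kenley [2] and lifted inference to Poole [3]. Choi, Amir and Hill [4] lift continuous models with pairwise potentials. The article [1] joins the treatments of GBNs without [5] and with [6] overlapping logvars and adds evidence grouping. It inverts single blocks by a formula of Searle and Henderson [7] and performs the other matrix operations in the basis $\mathbf I,\mathbf J$.

The projections used below are the strata of the analysis of variance; see Nelder [8]. They also underlie the formula in [7]. Conditioning a Gaussian vector one stratum at a time is known as well. The closest treatment we know is that of Booth, Federer, Wells and Wolfinger [9, Section 4.1], for a response and covariates on a common index set. Lemma 2 adapts that calculation to PRVs with different logvars. Splitting a table one coordinate at a time, as in Lemma 3, is in the manner of Yates [10]. What we add is the application to lifted queries, the operation count and the correction of (1).

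## 4. Introducing a running example

We borrow part of the example in [1], with three medicines $m$, two patients $p$, and PRVs for effectiveness, severity, intake and health. After centering,

$$\mathit{Int}(m,p)=2\mathit{Eff}(m)+5\mathit{Sev}(p)+\varepsilon(m,p),\qquad \mathit{Hea}(p)=-3\mathit{Sev}(p)+4\sum_m\mathit{Int}(m,p)+\varepsilon'(p).$$

The independent terms $\mathit{Eff},\mathit{Sev},\varepsilon,\varepsilon'$ have variances $1,2,3,1$. In the order $(\mathit{Sev},\mathit{Int},\mathit{Hea})$, we obtain $\rho_{\{m,p\}}=\operatorname{diag}(0,3,0)$, $\rho_{\{m\}}=\operatorname{diag}(0,4,0)$ and

$$\rho_{\{p\}}=\begin{pmatrix}2&10&114\\10&50&582\\114&582&6643\end{pmatrix},\qquad \rho_\emptyset=\begin{pmatrix}0&0&0\\0&0&16\\0&16&192\end{pmatrix}.$$

We query the health of both patients, given their severities and their intake of two of the medicines. Hence $n_m=n_p=2$.

## 5. Decomposing the lifted joint distribution

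Fix a liftable query. We may assume that every $n_\ell\ge2$. Indeed, if $n_\ell=1$, then $x_\ell=y_\ell$ always holds in (2). We delete all such logvars and add up the coefficients whose indices become equal. This takes at most $2^S$ additions per pair of PRVs and increases none of our parameters.

Let $\Omega=\prod_\ell C_\ell$. We regard each $Y_s$ as a random vector indexed by $\Omega$ that ignores the coordinates outside $L_s$. This merely repeats randvars, so it does not affect conditioning. It makes all covariance blocks square and serves only the proof: the algorithm never builds an array on $\Omega$.

Let $H_\ell=\mathbf J/n_\ell$ be the $n_\ell\times n_\ell$ averaging matrix. For a set $B$ of logvars, define

$$P_B=\bigotimes_\ell\begin{cases}\mathbf I-H_\ell&\text{if }\ell\in B,\\ H_\ell&\text{otherwise.}\end{cases}$$

The matrices $H_\ell$ and $\mathbf I-H_\ell$ are nonzero symmetric projections with product zero. Hence the $P_B$ are nonzero and symmetric, and

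$$P_B^2=P_B,\qquad P_BP_{B'}=0\quad(B\ne B'). \tag{3}$$

A vector in the range of $P_B$ depends only on the coordinates in $B$.

Let $\Delta_A$ be the $\Omega\times\Omega$ matrix with entries $\mathbb 1[x_A=y_A]$. Then $n_A\Delta_A/|\Omega|$ has the Kronecker factor $\mathbf I$ for $\ell\in A$ and $H_\ell$ elsewhere. Expanding $\mathbf I=H_\ell+(\mathbf I-H_\ell)$ gives

$$\Delta_A=\frac{|\Omega|}{n_A}\sum_{B\subseteq A}P_B.$$

By (2), the stacked vector $Y=(Y_s)_{s\in\mathcal E\cup\mathcal Q}$ therefore has covariance

$$\operatorname{Cov}(Y)=\sum_A\rho_A\otimes\Delta_A=|\Omega|\sum_BK_B\otimes P_B, \tag{4}$$

where

$$K_B=\sum_{A\supseteq B}\frac{\rho_A}{n_A},\qquad\text{equivalently}\qquad\rho_A=n_A\sum_{B\supseteq A}(-1)^{|B\setminus A|}K_B. \tag{5}$$

The equivalence is inclusion–exclusion. Both conversions preserve the property that entry $[s,t]$ vanishes unless the subscript is a subset of $L_s\cap L_t$. Each pair of PRVs thus carries at most $2^S$ coefficients in either basis.

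## 6. Lifted query answering

For $s\in\mathcal E$, let $r_s$ be the observed value of $Y_s$ minus its mean. Let $\mathcal E_B=\{s\in\mathcal E:B\subseteq L_s\}$.

**Lemma 2.** *The matrix $K_B[\mathcal E_B,\mathcal E_B]$ is invertible whenever $\mathcal E_B\neq\emptyset$. Define the $\mathcal Q\times\mathcal E$ matrix $W_B$, with zero columns outside $\mathcal E_B$, and the matrix $K_B^*$ by*

$$W_B[\mathcal Q,\mathcal E_B]=K_B[\mathcal Q,\mathcal E_B]\,K_B[\mathcal E_B,\mathcal E_B]^{-1},\qquad K_B^*=K_B[\mathcal Q,\mathcal Q]-W_BK_B[\mathcal E,\mathcal Q]. \tag{6}$$

*Given the evidence, $Y_{\mathcal Q}$ is Gaussian with covariance $|\Omega|\sum_BK_B^*\otimes P_B$, and $Y_t(x)$ has mean*

$$\eta_t+\sum_{s\in\mathcal E}\nu_{ts}(x),\qquad\text{where}\quad\nu_{ts}=\sum_{B\subseteq L_s\cap L_t}W_B[t,s]\,P_Br_s. \tag{7}$$

**Proof.** Take a unit vector $v$ in the range of $P_B$. By (3) and (4), the variables $v^TY_s$ with $s\in\mathcal E_B$ have covariance matrix $|\Omega|K_B[\mathcal E_B,\mathcal E_B]$. Since $v$ depends only on the coordinates in $B\subseteq L_s$, each $v^TY_s$ is a nonzero linear form in the observed randvars of $Y_s$. These forms involve disjoint sets of randvars and $\Sigma_{\boldsymbol{EE}}$ is positive definite, so their covariance matrix is positive definite.

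Row and column $s$ of $K_B$ vanish unless $B\subseteq L_s$. Hence $W_BK_B[\mathcal E,\mathcal E]=K_B[\mathcal Q,\mathcal E]$, and $W_B[t,s]=0$ unless $B\subseteq L_s\cap L_t$. Put $W=\sum_BW_B\otimes P_B$ and $R=Y_{\mathcal Q}-WY_{\mathcal E}$. By (3) and (4),

$$\operatorname{Cov}(R,Y_{\mathcal E})=|\Omega|\sum_B\bigl(K_B[\mathcal Q,\mathcal E]-W_BK_B[\mathcal E,\mathcal E]\bigr)\otimes P_B=0.$$

As all variables are jointly Gaussian, $R$ is independent of the evidence. So $Y_{\mathcal Q}=R+WY_{\mathcal E}$ is conditionally Gaussian with mean $\mathbb E[Y_{\mathcal Q}]+Wr$, which is (7), and covariance

$$\operatorname{Cov}(R)=\operatorname{Cov}(R,Y_{\mathcal Q})=|\Omega|\sum_BK_B^*\otimes P_B.\qquad\square$$

The vector $\nu_{ts}$ depends only on the coordinates in $L_s\cap L_t$, so we store it as a table with $n_{L_s\cap L_t}$ entries. In particular, the mean is constant on each group. By (6), $K_B^*[t,t']=0$ unless $B\subseteq L_t\cap L_{t'}$, so (5) converts $K^*$ to the form (2). The following algorithm therefore returns the lifted answer.

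**Algorithm 1** (Answering a liftable query).

1. Convert $\rho$ to $K$ by (5).
2. Invert every nonempty $K_B[\mathcal E_B,\mathcal E_B]$ by Gaussian elimination.
3. Compute $W_B$ and $K_B^*$ by (6).
4. Convert $K^*$ to $\rho^*$ by (5).
5. Compute the tables $\nu_{ts}$.
6. For each group of each query PRV, add up the mean in (7).

**Example 1.** In the running example, only $B=\{p\}$ and $B=\emptyset$ involve the query PRV, and

$$K_{\{p\}}=\begin{pmatrix}1&5&57\\5&25.75&291\\57&291&3321.5\end{pmatrix},\qquad K_\emptyset=\begin{pmatrix}1&5&57\\5&27.75&307\\57&307&3513.5\end{pmatrix}.$$

Both give $W_B=(17,\,8)$, with $K^*_{\{p\}}=24.5$ and $K^*_\emptyset=88.5$. Converting back yields $\rho^*_{\{p\}}=49$ and $\rho^*_\emptyset=64$. This is the covariance reported for Query 2 in [1, Example 11].

## 7. Complexity analysis

### 7.1. Complexity for grouping evidence

**Lemma 3.** *Step 5 can be carried out with $O(M_EM_Q^22^{2S}+G_QN_E)$ operations.*

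**Proof.** Fix $s\in\mathcal E$ and let $h=\max_{t\in\mathcal Q}n_{L_s\cap L_t}$. Then $h\le G_Q$ and $h\le n_{L_s}$.

For each distinct set $A$ of the form $L_s\cap L_t$ with $t\in\mathcal Q$, average the $n_{L_s}$ values of $r_s$ over the logvars outside $A$. There are at most $2^{|L_O|}\le G_Q$ such sets, so this costs $O(G_Qn_{L_s})$.

For each $t$, start from the averaged table for $A=L_s\cap L_t$. For each $\ell\in A$ in turn, replace every current table by two tables of the same size: its average along $\ell$, and the remainder. After fewer than $2^S$ splits of cost $O(h)$ each, the tables are the $P_Br_s$ with $B\subseteq A$. Their weighted sum $\nu_{ts}$ costs another $O(2^Sh)$.

The total for $s$ is $O(G_Qn_{L_s}+M_Q2^Sh)$, and

$$M_Q2^Sh\le M_Q^22^{2S}+h^2\le M_Q^22^{2S}+G_Qn_{L_s}.$$

Summing over $s$ proves the claim. □

### 7.2. Complexity for conditional query answering

Define

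$$U=\sum_B|\mathcal E_B|^3\le M_E^32^S,\qquad V=M_E\sum_{t\in\mathcal Q}g_t\le M_EM_QG_Q. \tag{8}$$

The first inequality holds because each PRV belongs to at most $2^S$ of the sets $\mathcal E_B$.

**Theorem 1.** *Given the lifted joint distribution, Algorithm 1 computes the exact lifted answer to every liftable query with invertible $\Sigma_{\boldsymbol{EE}}$ in*

$$O\bigl(M_E^2M_Q2^{2S}+M_EM_Q^22^{2S}+G_QN_E+U+V\bigr)$$

*arithmetic operations. This is $O(\Phi)$ if, for example, $M_E\le M_Q2^S$ and $M_EM_Q\le N_E$.*

**Proof.** Correctness was shown in Section 6. Steps 1 and 4 evaluate, for each pair of PRVs, at most $2^S$ sums of at most $2^S$ terms. Their cost $O((M_E+M_Q)^22^{2S})$ lies within the first two terms, since $M_E,M_Q\ge1$.

In Step 3, only the at most $M_Q2^S$ pairs $(t,B)$ with $B\subseteq L_t$ can give nonzero rows. Row $t$ of $W_B$ costs $O(M_E^2)$ and row $t$ of $K_B^*$ costs $O(M_EM_Q)$, so this step also lies within the first two terms.

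Step 5 is covered by Lemma 3. Steps 2 and 6 cost $O(U)$ and $O(V)$. The last claim follows from (8). □

### 7.3. Comparison with the published bound

The proof of the upper bound is complete. It remains to explain why $U$ and $V$ appear.

**Theorem 2.** *Let $T$ be the number of arithmetic operations that the procedure of [1, Section 7], with evidence grouping, performs on a liftable query.*

*(a) We always have $U+V=O(T+\Phi)$. Hence Algorithm 1 takes $O(\Phi)$ operations on every class of liftable queries on which $T=O(\Phi)$.*

*(b) There are liftable queries with $S=0$ and $M_Q=1$ for which $\Phi=O(M_E^2)$ but $T\ge\binom{M_E}{3}$, with $M_E$ arbitrarily large.*

*(c) For every $k$ there is a liftable query with $S=M_E=2$ and $\Phi=O(k^6)$ whose lifted answer contains $k^7$ distinct means. Hence no algorithm that lists the group means takes $O(\Phi)$ operations on all liftable queries.*

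**Proof.** (a) The original procedure inverts $\Sigma_{\boldsymbol{EE}}$ by [1, Algorithm 2]. Number the evidence PRVs in the order of that recursion. At level $i$ it forms a Schur complement, which for all $s,s'$ with $i<s<s'$ subtracts a block of $2^{|L_s\cap L_{s'}|}$ coefficients. Thus

$$T\ge\sum_{i<s<s'}2^{|L_s\cap L_{s'}|}. \tag{9}$$

On the other hand, $U=\sum_{(i,s,s')\in\mathcal E^3}2^{|L_i\cap L_s\cap L_{s'}|}$. Triples of distinct indices contribute at most $6T$, and the others at most $3M_E^22^S\le3\Phi$. Finally, [1, Eqs. (74) and (78)] add $M_E$ terms to the prior mean for each group of each query PRV, so $V\le T$.

(b) Take $M_E$ observed PRVs and one queried PRV, all without logvars. Then $G_Q=1$ and $N_E=M_E$, so $\Phi=O(M_E^2)$. Inequality (9) gives $T\ge\binom{M_E}3$.

(c) Take logvars $\ell,\ell'$, each with domain $\{1,\dots,k^2\}$, and parentless PRVs $X(\ell)$ and $X'(\ell')$ of mean zero. For $t=1,\dots,k^3$, let $Y_t(\ell,\ell')$ be a child of both, with mean $k^4t$. All weights and variances are $1$. Observe $X(i)=i$ and $X'(j)=k^2j$ for all $i,j$, and query all $Y_t(i,j)$.

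Then $M_Q=k^3$, $G_Q=k^4$ and $N_E=2k^2$, so $\Phi=O(k^6)$. The conditional means are the $k^7$ distinct numbers $i+k^2j+k^4t$. The input holds $O(k^6)$ numbers, and each operation produces at most one more. □

**Remark.** One could redefine $G_Q$ as the total number $\sum_tg_t$ of groups. Theorem 1 holds under this reading too, because in Lemma 3 both $h$ and the number of sets $A$ remain at most $G_Q$. Then $V\le G_QN_E$ can be dropped and (c) no longer applies, but counterexample (b) is unaffected.

## 8. Conclusion and future work

In the basis of averages and remainders, a liftable query reduces to ordinary conditioning on matrices indexed by PRVs. Four of the six steps of the resulting algorithm always stay within the published bound. The other two cost $O(U)$ and $O(V)$, and they stay within it on every class of queries on which the original procedure does.

We have not shown that a term such as $U$ is necessary for every algorithm. Removing it, however, would be a result about general linear systems. For $S=0$, $M_Q=1$ and zero prior means, the conditional mean is $c^T\Sigma_{\boldsymbol{EE}}^{-1}\boldsymbol e$, where the vector $c$ and the positive definite matrix $\Sigma_{\boldsymbol{EE}}$ are arbitrary. By Baur and Strassen [11], a straight-line program for a rational function can be extended to compute all its first partial derivatives, at a constant factor in length. Differentiating in $c$ would turn a program of length $O(\Phi)=O(M_E^2)$ into a quadratic-length program for $\Sigma_{\boldsymbol{EE}}^{-1}\boldsymbol e$. We know of no such program; see [12] for the problem of solving dense systems in nearly quadratic time.

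## References

[1] M. Hartwig, R. Möller, T. Braun, An extended view on lifting Gaussian Bayesian networks, Artif. Intell. 330 (2024) 104082.

[2] R.D. Shachter, C.R. Kenley, Gaussian influence diagrams, Manag. Sci. 35 (5) (1989) 527–550.

[3] D. Poole, First-order probabilistic inference, in: IJCAI, 2003, pp. 985–991.

[4] J. Choi, E. Amir, D.J. Hill, Lifted inference for relational continuous models, in: UAI, 2010, arXiv:1203.3473.

[5] M. Hartwig, R. Möller, Lifted query answering in Gaussian Bayesian networks, in: PGM, PMLR 138, 2020, pp. 233–244.

[6] M. Hartwig, T. Braun, R. Möller, Handling overlaps when lifting Gaussian Bayesian networks, in: IJCAI, 2021.

[7] S.R. Searle, H.V. Henderson, Dispersion matrices for variance components models, J. Am. Stat. Assoc. 74 (1979) 465–470.

[8] J.A. Nelder, The analysis of randomized experiments with orthogonal block structure. I, Proc. R. Soc. Lond. A 283 (1965) 147–162.

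[9] J.G. Booth, W.T. Federer, M.T. Wells, R.D. Wolfinger, A multivariate variance components model for analysis of covariance in designed experiments, Stat. Sci. 24 (2) (2009) 223–237, arXiv:1001.3011.

[10] F. Yates, The Design and Analysis of Factorial Experiments, Imperial Bureau of Soil Science, 1937.

[11] W. Baur, V. Strassen, The complexity of partial derivatives, Theor. Comput. Sci. 22 (1983) 317–330.

[12] L.N. Trefethen, The smart money's on numerical analysts, SIAM News 45 (9) (2012).
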